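\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{mathtools}
\usepackage[compress]{cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\title{\LARGE\bf A Short Convergence Proof for Online Complexity Estimation\\ in Repetitive Scenario Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Xsf}{\mathsf{X}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Nh}{\bar{n}}
\newcommand{\oneb}{\boldsymbol{1}}
\newcommand{\Nmax}{N_{\mathrm{max}}}
\newcommand{\thetat}{{\tilde\theta}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

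\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the algorithm of Berger and Jungers that tunes the sample size of a repeatedly solved scenario program by fitting a Beta distribution to the observed risks.
Their main theorem states that, for problems of fixed complexity, the fitted parameter converges almost surely to the complexity, and the sample size is eventually within one of the optimum.
We give a short, self-contained proof of this theorem.
The proof tracks a nonnegative product of likelihood ratios whose conditional mean drops by a fixed amount whenever the estimate is near a given wrong value.
It uses no law of large numbers, limiting log-likelihood or concavity, and it needs no separate argument that small sample sizes are eventually abandoned.
We also show that the expected number of steps with a wrong sample size is finite, and that the cap on the sample size can be removed.
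\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The subject of this paper is the choice of the sample size when a scenario program is solved many times.
In scenario design~\cite{calafiore2006,campi2008,calafiore2010}, one draws $N$ independent copies of a random constraint and computes the best decision that satisfies all of them.
The \emph{risk} of this decision is the probability that it violates a new copy.
More samples give a lower risk but a more expensive program, so one looks for the smallest $N$ that keeps the risk below a tolerance with a prescribed confidence.

Berger and Jungers~\cite{berger2025} learn this number online.
At each step, they estimate a complexity parameter by maximum likelihood from the past risks, and use the sample size that would be optimal if the estimate were exact.
They prove that this procedure converges on problems of fixed complexity $d$~\cite[Theorem~1]{berger2025}.
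The difficulty comes from the feedback.
The estimate determines the distribution of the next observation, and sample sizes $N\leq d$ cannot distinguish $d$ from larger values.

We give a simpler proof, based on the observation that \emph{every wrong estimate selects a sample size that produces evidence against that same estimate}.
For a small neighborhood $U$ of a wrong value, we turn this observation into the inequality
\[
\Exp[M_{t+1}\mid\text{past}]\leq M_t-c\,\oneb[\theta_t\in U],
\]
where $\theta_t$ is the estimate, $M_t\geq0$ and $c>0$.
Summing over $t$ shows that $U$ is visited finitely often, and convergence follows by compactness.

\subsection*{Comparison with the literature}

The only earlier proof that we know is the one in~\cite{berger2025}.
For each fixed $N$, it computes the limiting log-likelihood in terms of the Digamma function, derives uniform convergence from the strong law of large numbers, and locates the maximizer by strict concavity.
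It then splits the run according to the sample size and passes to convex combinations of the limits, assuming that all sample sizes exceed $d$.
Two more arguments, one for $N<d$ and one for $N=d$, remove this assumption.
We replace all these steps by a bound for a single observation (Lemma~\ref{lem:step}) and the inequality above.
The exact distribution of the risk (Lemma~\ref{lem:risk}) is needed in both proofs.
It is stated without proof in~\cite{berger2025}.
We prove it by the known moment argument of Campi and Garatti~\cite{campi2008}; see also~\cite{calafiore2010}, and~\cite{calafiore2026} for a general form.

The tools that we combine are classical.
Taking the supremum of the likelihood over small neighborhoods and extracting a finite cover is the method of Wald~\cite{wald1949}.
Square roots of likelihood ratios are standard in consistency proofs~\cite{vandegeer1993}, including proofs by martingales~\cite{walker2004}.
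The closest idea is due to Borkar and Varaiya~\cite{borkar1979,borkar1982}: in the adaptive control of Markov chains, the maximum likelihood estimate can only settle at a parameter that is indistinguishable from the true one under its own control law.
A related condition, called self-identifiability, governs the success of greedy bandit algorithms~\cite{slivkins2025}.
We borrow these ideas, but invoke no theorem from these works.

\paragraph*{Notation}

We write $\N=\{0,1,\ldots\}$, $[n]=\{1,\ldots,n\}$ and $a\wedge b=\min\{a,b\}$.
The indicator of an event is $\oneb[\cdot]$, and $B$ and $\Gamma$ are Euler's Beta and Gamma functions.
A \emph{neighborhood} is a relatively open interval of the compact space $[0,\infty]$.
We abbreviate probability density function as pdf.

\section{PROBLEM STATEMENT}\label{sec:problem}

Let $J:\Xsf\to\R$ be a cost, and let $\Prob$ be a probability measure on a set $\calG$ of functions $g:\Xsf\to\R$.
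For $N\in\N$ and $g_1,\ldots,g_N\in\calG$, the \emph{scenario program} is
\begin{equation}\label{eq:scenario}
\min_{x\in\Xsf}\;J(x)\quad\text{s.t.}\quad g_i(x)\leq0\quad\forall\,i\in[N].
\end{equation}
As in~\cite{berger2025}, its solution is assumed to exist and to be unique, and is denoted by $\Alg(g_1,\ldots,g_N)$.
No convexity is required, and measurability is assumed as usual.
Approximate solvers are discussed in Remark~\ref{rem:solver}.

The risk of $x\in\Xsf$ is $V(x)=\Prob[g(x)>0]$.
For $g_1,\ldots,g_N$ drawn i.i.d.\ from $\Prob$, let
\[
V_N=V(\Alg(g_1,\ldots,g_N)),\qquad C(\epsilon,N)=\Prob[V_N\leq\epsilon].
\]
Here and below, $\Prob$ and $\Exp$ also refer to the joint distribution of all the samples.
Given a tolerance $\epsilon$ and a confidence $\beta$ with $0<\epsilon<\beta<1$, the goal is to learn the \emph{optimal sample size}
\[
N_\star=\min\,\{N\in\N:C(\epsilon,N)\geq\beta\}.
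\]

\section{LEARNING APPROACH}\label{sec:approach}

We recall the method of~\cite{berger2025} and record the elementary properties that we need.

\subsection{Risk model and fitting}

Let $\theta\in\Theta\coloneqq(0,\infty)$, $N\in\N$ and $\thetat=\theta\wedge N$.
The pdf of $V_N$ is modeled, for $v\in(0,1]$ and $N\geq1$, by
\begin{equation}\label{eq:model}
f_\theta(v,N)=\frac{v^{\thetat-1}(1-v)^{N-\thetat}}{B(\thetat,N-\thetat+1)},
\end{equation}
with $0^0=1$.
If $v=0$ or $N=0$, then $f_\theta(v,N)=1$.
Note that~\eqref{eq:model} is the pdf of $\mathrm{Beta}(\thetat,N-\thetat+1)$.
It is continuous in $\theta$ when $v<1$, and it equals $Nv^{N-1}$ when $\theta\geq N$.

\begin{proposition}\label{prop:bound}
For $v\in(0,1)$ and $N\geq1$, we have $f_\theta(v,N)\leq(\theta\wedge N)/v$.
\end{proposition}

\begin{proof}
Restricting the Beta integral to $[0,v]$ gives
$B(\thetat,N-\thetat+1)\geq(1-v)^{N-\thetat}\int_0^vw^{\thetat-1}\,\dd w=(1-v)^{N-\thetat}v^\thetat/\thetat$.
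\end{proof}

After observing risks $v_1,\ldots,v_t$ with sample sizes $N_1,\ldots,N_t$, one takes for $\theta_t$ a maximizer over $\Theta$ of the likelihood\footnote{Ties may be broken by any measurable rule. A maximizer exists because $L_t$ is upper semi-continuous, is constant for large $\theta$, and either is constant or tends to $0$ as $\theta\to0$.}
\[
L_t(\theta)=\prod_{s=1}^tf_\theta(v_s,N_s).
\]

\subsection{Choice of the sample size}

The confidence predicted by the model, and the resulting sample size, are
\begin{align*}
F_\theta(N)&=\int_0^\epsilon f_\theta(v,N)\,\dd v,\\
\Nh(\theta)&=\min\,\{N\in\N:F_\theta(N)\geq\beta\}.
\end{align*}
The minimum exists because the mean $\thetat/(N+1)$ of~\eqref{eq:model} tends to $0$ as $N\to\infty$.
Algo.~\ref{algo:main} summarizes the method.

\begin{proposition}\label{prop:cdf}
(a) $F_\theta(N)$ is continuous in $\theta$, and $F_\theta(N)\leq\epsilon$ if $\theta\geq N$.
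(b) For integers $N\geq d\geq1$, we have $F_d(N+1)>F_d(N)$.
\end{proposition}

\begin{proof}
(a) Continuity holds because pdfs that converge almost everywhere to a pdf converge in $L^1$ (Scheff\'e's lemma).
If $\theta\geq N$, then $F_\theta(N)=\epsilon^{\max\{N,1\}}$.
(b) The $d$th smallest of $N$ independent uniform points in $[0,1]$ has pdf $f_d(\cdot,N)$.
Thus, $F_d(N)$ is the probability that at least $d$ of the points lie in $[0,\epsilon]$, and one more point strictly increases it.
\end{proof}

\begin{algorithm}
\caption{Sample size learning~\cite{berger2025}}
\label{algo:main}
\DontPrintSemicolon
\KwData{$\epsilon$, $\beta$, $N_1\in\N$, $\Nmax\in\N$.}
\For{$t=1,2,\ldots$}{
Draw new i.i.d.\ constraints $g_1,\ldots,g_{N_t}$ from $\Prob$\;
$v_t\gets V(\Alg(g_1,\ldots,g_{N_t}))$\;
$\theta_t\gets$ a maximizer of $L_t$ over $\Theta$\;
$N_{t+1}\gets\Nh(\theta_t)\wedge\Nmax$\;
}
\end{algorithm}

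\section{ANALYSIS OF THE ALGORITHM}\label{sec:theory}

The convergence result concerns the following class of problems, introduced in~\cite{berger2025}.

\begin{definition}\label{def:fixed}
The triple $(\calG,\Prob,\Alg)$ has \emph{fixed complexity} $d\in\N_{>0}$ if, for every $N\geq d$ and almost every $(g_1,\ldots,g_N)$, exactly one set $\{i_1<\cdots<i_d\}\subseteq[N]$ satisfies $\Alg(g_{i_1},\ldots,g_{i_d})=\Alg(g_1,\ldots,g_N)$.
\end{definition}

The result that we reprove is~\cite[Theorem~1]{berger2025}:

\begin{theorem}\label{thm:main}
Suppose that $(\calG,\Prob,\Alg)$ has fixed complexity $d$, that $0<\epsilon<\beta<1$, and that $N_\star\leq\Nmax$.
Then, almost surely, the iterates of Algo.~\ref{algo:main} satisfy (i) $\theta_t\to d$, and (ii) $N_t\in[N_\star-1,N_\star+1]$ for all sufficiently large $t$.
\end{theorem}

We use two lemmas, both under the assumption of fixed complexity $d$.
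Each concerns a single scenario program.
The first is the known distribution of the risk.

\begin{lemma}\label{lem:risk}
If $N\geq d$, then $V_N$ has pdf $f_d(\cdot,N)$.
If $N<d$, then $V_N=1$ almost surely.
\end{lemma}

In both cases, $f_d(V_N,N)>0$ almost surely.
For a neighborhood $U$, we can therefore define
\begin{align*}
R_U(v,N)&=\sup_{\theta\in U\cap\Theta}\sqrt{\frac{f_\theta(v,N)}{f_d(v,N)}},\\
\rho_U(N)&=\Exp[R_U(V_N,N)].
\end{align*}
Shrinking $U$ cannot increase $\rho_U(N)$.
The second lemma says that, in this sense, no sample size favors a wrong value $a$, and every sample size above $a\wedge d$ counts against it.

\begin{lemma}\label{lem:step}
Let $a\in[0,\infty]\setminus\{d\}$ and $N\in\N$.
Every sufficiently small neighborhood $U$ of $a$ satisfies $\rho_U(N)\leq1$, with strict inequality if $N>a\wedge d$.
\end{lemma}

Appendices~\ref{app:risk}, \ref{app:step} and~\ref{app:main} prove the two lemmas and the theorem.
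The argument also gives the following complements, proved in Appendix~\ref{app:more} and not needed for Theorem~\ref{thm:main}.
Item (c) was left as future work in~\cite{berger2025}.

\begin{proposition}\label{prop:more}
Under the assumptions of Theorem~\ref{thm:main}:
(a) the expected number $K$ of steps with $N_t\notin\{N_\star,N_\star+1\}$ is finite;
(b) for every $T$, the expected number of steps $t\leq T$ with $v_t>\epsilon$ is at most $(1-\beta)T+K$;
(c) Theorem~\ref{thm:main}, (a) and (b) remain true for $\Nmax=\infty$.
\end{proposition}

\begin{remark}\label{rem:solver}
A footnote in~\cite{berger2025} also allows $\Alg$ to be an approximate solver.
Our proof, like the original one, uses $\Alg$ only through Lemma~\ref{lem:risk}, so it covers every solver for which that lemma holds.
This includes all order-independent solvers with property~\eqref{eq:stable} below.
For arbitrary solvers, the theorem is false.
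To see this, minimize $x\in[0,2]$ subject to $x\geq u$, with $u$ uniform on $[0,1]$, and let $\Alg$ return $1+\max_iu_i$.
Then $d=1$ and the risk is zero, so $N_\star\leq1$.
But for $\epsilon=0.1$, $\beta=0.9$ and $\Nmax\geq22$, statement (i) forces $N_t\to22$, which contradicts (ii).
\end{remark}

\section{CONCLUSIONS}

We derived the convergence theorem of~\cite{berger2025} from a one-step inequality that bounds the number of visits of the estimate near each wrong value.
The same inequality bounds the expected number of violations of the risk tolerance and applies without a cap on the sample size.
Our constant $K$ comes from a compactness argument and is not explicit.
Problems whose complexity is random or varies with time are not covered.

\section*{APPENDIX}

\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:risk}}\label{app:risk}

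Let $g_1,g_2,\ldots$ be i.i.d.\ from $\Prob$, and let $\Alg_I$ be the solution with the constraints indexed by a finite set $I$.
Since minimizers are unique, we have, for $I\subseteq I'$,
\begin{equation}\label{eq:stable}
\Alg_I=\Alg_{I'}\iff g_i(\Alg_I)\leq0\quad\forall\,i\in I'.
\end{equation}
Fix $n\geq\max\{N,d\}$, and call $I\subseteq[n]$ \emph{sufficient} if $\Alg_I=\Alg_{[n]}$.
By~\eqref{eq:stable}, supersets of sufficient sets are sufficient.
By~\eqref{eq:stable} and conditioning on $g_1,\ldots,g_N$,
\begin{equation}\label{eq:moment}
\Exp[(1-V_N)^{n-N}]=\Prob\big[[N]\text{ is sufficient}\big].
\end{equation}
Almost surely, there is exactly one sufficient set $S$ of size $d$.
By symmetry, it is uniformly distributed among the $d$-element subsets of $[n]$.

Let $N\geq d$.
Almost surely, $[N]$ is sufficient if and only if it contains $S$, because some $d$-element subset of $[N]$ has the same solution as $[N]$.
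Hence,~\eqref{eq:moment} equals
\[
\frac{\binom Nd}{\binom nd}=\frac{B(d,n-d+1)}{B(d,N-d+1)},
\]
which is $\int_0^1(1-v)^{n-N}f_d(v,N)\,\dd v$.
This holds for all $n\geq N$, and a distribution on $[0,1]$ is determined by its moments.
Thus, $V_N$ has pdf $f_d(\cdot,N)$.

Let $N<d$, and take $n=d+1$.
If $[N]$ is sufficient, then so are the two $d$-element sets $[d]$ and $[d+1]\setminus\{d\}$.
Hence,~\eqref{eq:moment} is zero, and $V_N=1$ almost surely.\hfill\QED

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

If $N<d$, then $V_N=1$ and $f_\theta(1,N)/f_d(1,N)=\oneb[\theta\geq N]$, so $\rho_U(N)\leq1$.
If, in addition, $N>a\wedge d$, then $a<N$, and $\rho_U(N)=0$ once $U\subseteq[0,N)$.

If $N=d<a$, then $\rho_U(N)=1$ once $U\subseteq(d,\infty]$, and no strict inequality is claimed.

In all other cases, $N\geq d$ and $a\wedge N\neq d$.
For $v\in(0,1)$, let $h(v)=\lim_{\theta\to a}f_\theta(v,N)$.
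If $a=0$, then $h=0$ by Proposition~\ref{prop:bound}.
Otherwise, $h$ is a Beta pdf with first parameter $a\wedge N$.
In either case, $h$ is continuous and differs from $f_d(\cdot,N)$.
As $U$ shrinks to $a$, we get, omitting the arguments $(v,N)$,
\begin{align*}
\rho_U(N)&=\int_0^1\sup_{\theta\in U\cap\Theta}\sqrt{f_\theta f_d}\,\dd v\\
&\to\int_0^1\sqrt{hf_d}\,\dd v<\int_0^1\frac{h+f_d}2\,\dd v\leq1.
\end{align*}
The limit holds by dominated convergence.
Indeed, by Proposition~\ref{prop:bound}, the integrand is at most $\sqrt{Nf_d(v,N)/v}$, which is integrable because $f_d(\cdot,N)$ is bounded.\hfill\QED

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{Outline of the proof}

We choose a neighborhood of each wrong value (Part~1), bound the expected number of visits of $\theta_t$ to it (Part~2), and conclude by compactness.

\subsubsection*{Preliminaries}

By Lemma~\ref{lem:risk}, $C(\epsilon,N)$ equals $0$ for $N<d$ and $F_d(N)$ for $N\geq d$.
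Since $F_d(N)\leq\epsilon<\beta$ for $N\leq d$, it follows that
\begin{equation}\label{eq:nstar}
d<\Nh(d)=N_\star\leq\Nmax.
\end{equation}

\subsubsection*{Part 1}

Fix $a\in[0,\infty]\setminus\{d\}$.
Only the finitely many sample sizes $N\leq\max\{N_1,\Nmax\}$ can occur.
Lemma~\ref{lem:step} thus gives a neighborhood $U$ of $a$ and a constant $c>0$ such that, for all of them,
\begin{equation}\label{eq:gap}
\rho_U(N)\leq1-c\,\oneb[N>a\wedge d].
\end{equation}
For each $N\leq a\wedge d$, Proposition~\ref{prop:cdf}(a) gives $\lim_{\theta\to a}F_\theta(N)\leq\epsilon<\beta$.
After shrinking $U$, we therefore have $\Nh(\theta)>a\wedge d$ on $U\cap\Theta$.
Since $\Nmax>d$ by~\eqref{eq:nstar},
\begin{equation}\label{eq:test}
\theta_t\in U\implies N_{t+1}>a\wedge d.
\end{equation}

\subsubsection*{Part 2}

Let $M_t=\prod_{s=1}^tR_U(v_s,N_s)\geq0$.
Because $\theta_t$ maximizes $L_t$,
\begin{equation}\label{eq:large}
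\theta_t\in U\implies M_t\geq\sqrt{L_t(\theta_t)/L_t(d)}\geq1.
\end{equation}
Let $\calH_t$ be the history of the first $t$ steps.
It determines $M_t$, $\theta_t$ and $N_{t+1}$, and step $t+1$ uses new samples.
Hence, by \eqref{eq:gap}--\eqref{eq:large},
\begin{align*}
\Exp[M_{t+1}\mid\calH_t]&=M_t\,\rho_U(N_{t+1})\\
&\leq M_t-c\,\oneb[\theta_t\in U].
\end{align*}
Take expectations and sum over $t$.
Since $\Exp[M_1]=\rho_U(N_1)\leq1$ and every $M_t$ is nonnegative, we obtain
\[
\sum_{t=1}^\infty\Prob[\theta_t\in U]\leq\frac1c.
\]

\subsubsection*{Conclusion}

For each $\delta>0$, finitely many of these neighborhoods cover the compact set $[0,\infty]\setminus(d-\delta,d+\delta)$.
Therefore,
\begin{equation}\label{eq:sum}
\sum_{t=1}^\infty\Prob[\lvert\theta_t-d\rvert\geq\delta]<\infty,
\end{equation}
and the Borel--Cantelli lemma, with $\delta=1,\frac12,\frac13,\ldots$, gives~(i).

By~\eqref{eq:nstar} and Proposition~\ref{prop:cdf}(b), we have $F_d(N)<\beta$ for all $N<N_\star$, and $F_d(N_\star+1)>\beta$.
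By continuity, these finitely many strict inequalities also hold for $F_\theta$ when $\theta$ is close to $d$.
Since $\Nmax\geq N_\star$, there is thus $\delta>0$ such that
\begin{equation}\label{eq:size}
\lvert\theta_t-d\rvert<\delta\implies N_{t+1}\in\{N_\star,N_\star+1\}.
\end{equation}
Together with (i), this gives (ii).\hfill\QED

\subsection{Proof of Proposition~\ref{prop:more}}\label{app:more}

Item (a) follows from~\eqref{eq:sum} and~\eqref{eq:size}.
Item (b) follows from (a), since $\Prob[v_t>\epsilon\mid N_t]\leq1-\beta$ when $N_t\in\{N_\star,N_\star+1\}$.

For (c), note that the finiteness of $\Nmax$ was used only to obtain~\eqref{eq:gap}.
Fix $a\in[0,\infty]\setminus\{d\}$.
It suffices to find a neighborhood $U$ of $a$ and $n\in\N$ with $\sup_{N\geq n}\rho_U(N)<1$, because Lemma~\ref{lem:step} handles the sizes $N<n$.
Suppose that there are none.
Then there are neighborhoods $U_k$ shrinking to $a$, and integers $n_k\to\infty$, with $\rho_{U_k}(n_k)\geq1-1/k$.

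Let $p_\theta(u,N)=f_\theta(u/N,N)/N$ for $0<u<N$, and $p_\theta(u,N)=0$ for $u\geq N$.
For $0<u<N$,
\[
p_\theta(u,N)=\kappa\,\frac{u^{\thetat-1}}{\Gamma(\thetat)}\Big(1-\frac uN\Big)^{N-\thetat},
\]
where $\kappa=N^{-\thetat}\,\Gamma(N+1)/\Gamma(N+1-\thetat)$.
By convexity, the slope of $\log\Gamma$ over $[N+1-\thetat,N+1]$ lies between its slopes over the adjacent unit intervals, namely $\log(N-\thetat)$ (read as $-\infty$ if $\thetat=N$) and $\log(N+1)$.
Hence,
\[
(1-\thetat/N)^\thetat\leq\kappa\leq(1+1/N)^\thetat\leq e.
\]
If $0<a<\infty$, it follows that $p_\theta(u,N)$ tends to the Gamma pdf $q_a(u)=u^{a-1}e^{-u}/\Gamma(a)$ as $(\theta,N)\to(a,\infty)$.
Likewise, $p_d(u,N)\to q_d(u)$.
If $a\in\{0,\infty\}$, the limit of $p_\theta(u,N)$ is $q_a(u)\coloneqq0$, because $u^{\thetat-1}/\Gamma(\thetat)\to0$.

Next, we bound these functions.
If $\thetat\leq1$, Proposition~\ref{prop:bound} gives $f_\theta(v,N)\leq1/v$.
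If $\thetat>1$, it gives
\[
f_\theta(v,N)=\frac{Nv}{\thetat-1}\,f_{\thetat-1}(v,N-1)\leq N.
\]
Thus, $p_\theta(u,N)\leq1+1/u$ in all cases.
Moreover, $p_d(u,N)\leq u^{d-1}e^{1-u/2}$ for $N\geq2d$.
The square root of the product of these two bounds is integrable on $(0,\infty)$.
By dominated convergence,
\begin{align*}
\rho_{U_k}(n_k)&=\int_0^\infty\sup_{\theta\in U_k\cap\Theta}\sqrt{p_\theta(u,n_k)\,p_d(u,n_k)}\,\dd u\\
&\to\int_0^\infty\sqrt{q_aq_d}\,\dd u<\int_0^\infty\frac{q_a+q_d}2\,\dd u\leq1.
\end{align*}
This contradicts $\rho_{U_k}(n_k)\geq1-1/k$.\hfill\QED

\begin{thebibliography}{99}

\bibitem{calafiore2006}
G.~C. Calafiore and M.~C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, pp.~742--753, 2006.

\bibitem{campi2008}
M.~C. Campi and S.~Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, no.~3, pp.~1211--1230, 2008.

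\bibitem{calafiore2010}
G.~C. Calafiore, ``Random convex programs,'' \emph{SIAM J. Optim.}, vol.~20, no.~6, pp.~3427--3464, 2010.

\bibitem{berger2025}
G.~O. Berger and R.~M. Jungers, ``Online complexity estimation for repetitive scenario design,'' arXiv:2509.02103, 2025.

\bibitem{calafiore2026}
G.~C. Calafiore, ``Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification,'' arXiv:2609.01355, 2026.

\bibitem{wald1949}
A.~Wald, ``Note on the consistency of the maximum likelihood estimate,'' \emph{Ann. Math. Statist.}, vol.~20, no.~4, pp.~595--601, 1949.

\bibitem{vandegeer1993}
S.~van~de Geer, ``Hellinger-consistency of certain nonparametric maximum likelihood estimators,'' \emph{Ann. Statist.}, vol.~21, no.~1, pp.~14--44, 1993.

\bibitem{walker2004}
S.~Walker, ``New approaches to Bayesian consistency,'' \emph{Ann. Statist.}, vol.~32, no.~5, pp.~2028--2043, 2004.

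\bibitem{borkar1979}
V.~Borkar and P.~Varaiya, ``Adaptive control of Markov chains, I: Finite parameter set,'' \emph{IEEE Trans. Autom. Control}, vol.~24, no.~6, pp.~953--957, 1979.

\bibitem{borkar1982}
V.~Borkar and P.~Varaiya, ``Identification and adaptive control of Markov chains,'' \emph{SIAM J. Control Optim.}, vol.~20, no.~4, pp.~470--489, 1982.

\bibitem{slivkins2025}
A.~Slivkins, Y.~Xu, and S.~Zuo, ``Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure,'' arXiv:2503.04010, 2025.

\end{thebibliography}

\end{document}
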